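\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Deterministic Bridge Regression: A Short Proof of the Primal Form and a Correction of the Dual Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
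Bridge regression is a standard tool for obtaining compact linear models. Toh, Molteni and Lin have stated an analytic solution for it, consisting of a primal theorem for over-determined systems and a dual theorem for under-determined systems. In this work, the primal theorem is proved at full strength from a single scalar inequality, and its invertibility hypothesis is removed. The dual theorem, which is their main new claim, cannot be proved as stated because it is false: for every exponent $k>1$, its formula can violate the constraint. We give a short proof of a corrected dual theorem, which recovers the formula under an assumption used in the original proof but missing from the statement. Case studies show that this assumption is rarely met, and that no formula in radicals solves the dual problem in general.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When a linear model has many correlated features, or fewer samples than features, its coefficients are usually controlled by a penalty. The {\em ridge} regression uses the $\ell_2$-norm and has an explicit solution. The {\em bridge} regression \cite{Frank} allows other exponents, which gives more compressive estimates but normally requires iteration. Toh, Molteni and Lin \cite{TML} proposed to remove this drawback through two theorems. Their Theorem~1 (the primal form) describes the penalized estimate by a fixed-point equation. Their Theorem~2 (the dual form) gives an explicit formula for the solution of least $\ell_k$-norm of an under-determined system. All our references to \cite{TML} are to its arXiv version.

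Our aim is to prove these results as simply as possible. This aim can be met in full for the primal form only, since the dual form is false as stated. The contributions are the following:
\begin{itemize}
\item The primal theorem is proved by expanding a square and applying one scalar inequality (Lemma~\ref{lem} and Theorem~\ref{thm_primal}). The proof needs no derivative, convexity lemma, passage to the limit or matrix power series.
\item The dual theorem is disproved for every $k>1$ and every size of under-determined system (Theorem~\ref{thm_false}). One equation in two unknowns is enough.
\item A corrected dual theorem is deduced from the same scalar inequality (Theorem~\ref{thm_dual}). It characterizes the true minimizer for all data, and turns the missing assumption of \cite{TML} into a test that can be run on the data.
\item Three case studies show how little room there is for a stronger repair. In particular, a $2\times3$ integer system has a minimizer that cannot be written in radicals.
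\end{itemize}
For applications, this means that the explicit dual formula should be treated as an estimator in its own right, distinct from the bridge estimator. Its empirical accuracy, as reported in \cite{TML}, is not at issue here.

\section{Preliminaries}

Let $\X\in\Real^{M\times D}$ be the regressor matrix and $\y\in\Real^M$ the target. Scalar functions act on vectors and matrices entry by entry, and $\circ$ marks entrywise products and powers. For $k\geq1$, $\epsilon\geq0$ and a penalty weight $\lambda\geq0$, put
\begin{equation}
R_\epsilon(\balpha)=\sum_{j=1}^D(\alpha_j^2+\epsilon)^{k/2},
\qquad
J_\epsilon(\balpha)=\|\y-\X\balpha\|_2^2+\lambda R_\epsilon(\balpha).
\end{equation}
The function $R_\epsilon$ is the $k$th power of the {\em $k$-measure} of \cite{TML}. The theorems there concern its limit $R_0(\balpha)=\|\balpha\|_k^k$. Remarks~1 and~3 show that it makes no difference whether the limit is taken before or after minimizing.

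The {\em primal} problem is to minimize $J_0$ when $\X^T\X$ has full rank. The {\em dual} problem, for $k>1$, $M<D$ and $\X\X^T$ of full rank, is
\begin{equation}\label{eq_dual}
\text{minimize } R_0(\balpha)\quad\text{subject to}\quad\X\balpha=\y .
\end{equation}
For the latter we write
\begin{equation}
r=\frac1{k-1},\qquad \W=|\X^T|^{\circ r},\qquad \PP=\X^T(\X\X^T)^{-1}\X ,
\end{equation}
so that $\PP$ is the orthogonal projection onto the row space $(\ker\X)^\perp$. Theorem~2 of \cite{TML} asserts that, whenever $\X\W$ is also invertible, \eqref{eq_dual} is solved by
\begin{equation}\label{eq_formula}
\hat\balpha=\sgn(\btheta)\circ\big|\PP\,\btheta^{\circ(k-1)}\big|^{\circ r},
\qquad
\btheta=\W(\X\W)^{-1}\y .
\end{equation}
The power of a negative entry of $\btheta$ requires a convention. We read $\btheta^{\circ(k-1)}$ as $\varphi(\btheta)$, where
\begin{equation}
\varphi(t)=\sgn(t)|t|^{k-1},\qquad \psi(t)=\varphi^{-1}(t)=\sgn(t)|t|^{r}.
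\end{equation}
Our explicit counterexamples to \eqref{eq_formula} have $\btheta\geq\mathbf0$, so they do not depend on this choice.

The primal problem was introduced in \cite{Frank}, and its stationarity equations were studied in \cite{Fu}. Their reweighted ridge form comes from the local quadratic approximation of \cite{Fan}. For under-determined systems, the corresponding equations underlie the FOCUSS iteration \cite{Gorodnitsky,Rao}. The vector $\btheta$, without the absolute value in $\W$, appeared in \cite{TSL}, where the search was expressly restricted to the range of that matrix.

The shortest earlier route to optimality that we know is the textbook one: show that the objective is convex, compute its gradient, and invoke the tangent inequality for convex functions \cite[Sections 3.1.3 and 4.2.3]{Boyd}. Our argument rests on the same classical principle. The saving is that the tangent inequality for $R_\epsilon$ is verified directly in one line, which replaces all three steps and covers the nonsmooth case $k=1$, $\epsilon=0$ as well.

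\section{Proximal Bridge Regression}

In this section, we first prove the inequality and then apply it to the two forms in turn.

\subsection{An inequality for the $k$-measure}

Let $g_\epsilon(s)=s(s^2+\epsilon)^{(k-2)/2}$, with $g_0(0)=0$. Thus $g_0=\varphi$ when $k>1$.

\begin{lemma}\label{lem}
For $k\geq1$, $\epsilon\geq0$ and $\ba,\balpha\in\Real^D$,
\begin{equation}
R_\epsilon(\balpha)-R_\epsilon(\ba)\geq k\,g_\epsilon(\ba)^T(\balpha-\ba).
\end{equation}
The inequality is strict if $k>1$ and $\balpha\neq\ba$.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. Write $s=a_j$, $t=\alpha_j$, $S=\sqrt{s^2+\epsilon}$ and $T=\sqrt{t^2+\epsilon}$. If $S=0$, the claim reads $|t|^k\geq0$, which is strict for $t\neq 0$. Otherwise, Bernoulli's inequality $x^k-1\geq k(x-1)$ at $x=T/S$ and the Cauchy--Schwarz inequality $ST\geq st+\epsilon$ give
\begin{equation}
T^k-S^k\;\geq\;kS^{k-2}(ST-S^2)\;\geq\;kS^{k-2}s\,(t-s).
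\end{equation}
For $k>1$, equality in the first step forces $T=S$. Equality in the second then gives $st=s^2=t^2$, so that $(t-s)^2=0$.
\end{proof}

\subsection{The primal form}

Let $\HH_\epsilon(\ba)=\diag\{(a_j^2+\epsilon)^{(k-2)/2}\}$, with $0^0=1$. This matrix is defined unless $\epsilon=0$, $k<2$ and some $a_j$ vanishes. In particular, $\HH_0(\ba)=\diag\{|\ba|^{\circ(k-2)}\}$.

\begin{thm}\label{thm_primal}
Let $k\geq1$, $\lambda\geq0$ and $\epsilon\geq0$, and let $\X^T\X$ have full rank. The matrix $\frac{\lambda k}{2}\HH_\epsilon(\ba)+\X^T\X$ is invertible wherever it is defined. If
\begin{equation}\label{eq_fixed}
\ba=\Big(\frac{\lambda k}{2}\HH_\epsilon(\ba)+\X^T\X\Big)^{-1}\X^T\y ,
\end{equation}
then, for all $\balpha\in\Real^D$,
\begin{equation}\label{eq_growth}
J_\epsilon(\balpha)-J_\epsilon(\ba)\geq\|\X(\balpha-\ba)\|_2^2 .
\end{equation}
In particular, $\ba$ is the unique minimizer of $J_\epsilon$.
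\end{thm}

\begin{proof}
A nonnegative diagonal matrix plus a positive definite matrix is positive definite, hence invertible. Equation \eqref{eq_fixed} says that $2\X^T(\y-\X\ba)=\lambda k\,g_\epsilon(\ba)$. Expanding the squared error about $\ba$ therefore gives
\[
J_\epsilon(\balpha)-J_\epsilon(\ba)
=\|\X(\balpha-\ba)\|_2^2
+\lambda\big[R_\epsilon(\balpha)-R_\epsilon(\ba)-k\,g_\epsilon(\ba)^T(\balpha-\ba)\big],
\]
and the bracket is nonnegative by Lemma~\ref{lem}.
\end{proof}

\noindent{\bf Remark 1:}
The case $\epsilon=0$ contains all of Theorem~1 of \cite{TML}. That theorem guarantees invertibility under a bound involving the least eigenvalue of $\X^T\X$, and we see that no bound is needed.

One may also minimize first and let $\epsilon\to0$ afterwards. For $\epsilon>0$, the smooth coercive function $J_\epsilon$ has a minimizer $\ba_\epsilon$, and the vanishing of its gradient is \eqref{eq_fixed}. Let $\ba_0$ minimize $J_0$. Since $J_\epsilon(\ba_\epsilon)\geq J_0(\ba_\epsilon)\geq J_0(\ba_0)$, inequality \eqref{eq_growth} yields
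\[
\|\X(\ba_0-\ba_\epsilon)\|_2^2\leq J_\epsilon(\ba_0)-J_0(\ba_0)\longrightarrow0 .
\]
Thus $\ba_\epsilon\to\ba_0$, even when $\ba_0$ has zero entries and $\HH_0(\ba_0)$ is undefined.
\hfill$\square$

\subsection{The dual form}

We begin by showing that the dual theorem needs correction.

\begin{thm}\label{thm_false}
For every $k>1$ and all $1\leq M<D$, there are $\X$ and $\y$ such that $\X\X^T$ and $\X\W$ are invertible, $\btheta\geq\mathbf0$, and $\X\hat\balpha\neq\y$. Hence Theorem~2 of \cite{TML} is false.
\end{thm}

\begin{proof}
Take $\X=[2,\,-1]$ and $y=2^{r+1}-1>0$. Then $\X\X^T=5$, $\W=[2^r,\,1]^T$ and $\X\W=y$. Consequently
\[
\btheta=\begin{bmatrix}2^r\\1\end{bmatrix},\qquad
\btheta^{\circ(k-1)}=\begin{bmatrix}2\\1\end{bmatrix},\qquad
\PP\,\btheta^{\circ(k-1)}=\frac35\begin{bmatrix}2\\-1\end{bmatrix}.
\]
So $\hat\balpha=(3/5)^r\btheta$ and $\X\hat\balpha=(3/5)^ry\neq y$.

For other sizes, form the block diagonal matrix with blocks $[2,\,-1]$ and $\mathbf I_{M-1}$, append $D-M-1$ zero columns, and pad the target with zeros. Both rank conditions persist, and $\btheta$ and $\hat\balpha$ are merely padded with zeros.
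\end{proof}

The correct statement is as follows.

\begin{thm}\label{thm_dual}
Let $k>1$ and let $\X\X^T$ have full rank. Problem \eqref{eq_dual} has a unique solution $\balpha^*$, and this is the only vector $\ba$ satisfying
\begin{equation}\label{eq_test}
\X\ba=\y,\qquad \PP\varphi(\ba)=\varphi(\ba).
\end{equation}
If $\X\W$ is also invertible, then the following conditions are equivalent, and each implies $\hat\balpha=\balpha^*$:
\begin{enumerate}
\item[(a)] $\balpha^*=\W\bgamma$ for some $\bgamma\in\Real^M$;
\item[(b)] $\btheta=\balpha^*$;
\item[(c)] $\PP\varphi(\btheta)=\varphi(\btheta)$.
\end{enumerate}
\end{thm}

\begin{proof}
A minimizer exists because $R_0$ is continuous and coercive. At a minimizer $\ba$, the gradient $k\varphi(\ba)$ is orthogonal to $\ker\X$, which gives \eqref{eq_test}. Conversely, let $\ba$ satisfy \eqref{eq_test} and let $\balpha\neq\ba$ be feasible. Then $\varphi(\ba)^T(\balpha-\ba)=0$, so $R_0(\balpha)>R_0(\ba)$ by Lemma~\ref{lem}. This proves the first assertion.

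Since $\X\W$ is invertible, $\btheta$ is the only feasible vector in the range of $\W$. Thus (a) is equivalent to (b), and (b) is equivalent to (c) by \eqref{eq_test}. Under (c), formula \eqref{eq_formula} reduces to $\hat\balpha=\sgn(\btheta)\circ|\varphi(\btheta)|^{\circ r}=\btheta=\balpha^*$.
\end{proof}

\noindent{\bf Remark 2:}
Condition (a) locates the gap in \cite{TML}. It is introduced midway through the proof of the dual theorem as a supposition, and is never established. When it does hold, the projection and the powers in \eqref{eq_formula} simply return $\btheta$. For arbitrary data, substituting $\hat\balpha$ into \eqref{eq_test} decides whether the formula is correct. For instance, the example of Theorem~\ref{thm_false} at $k=3/2$ has $y=7$ and $\hat\balpha=[36/25,\,9/25]^T$, whereas $\balpha^*=[28/9,\,-7/9]^T$.
\hfill$\square$

\medskip
\noindent{\bf Remark 3:}
Condition \eqref{eq_test} is the classical Lagrange condition. It gives a dual form in $M$ unknowns that is valid for all data, although implicit:
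\begin{equation}
\balpha^*=\psi(\X^T\bbeta),\quad\text{where $\bbeta$ is the unique solution of } \X\psi(\X^T\bbeta)=\y .
\end{equation}
Smoothing leads to the same vector. If $\balpha_\epsilon$ minimizes $R_\epsilon$ subject to $\X\balpha=\y$, then $R_0(\balpha_\epsilon)\leq R_\epsilon(\balpha_\epsilon)\leq R_\epsilon(\balpha^*)\to R_0(\balpha^*)$. So $\balpha_\epsilon$ stays bounded as $\epsilon\to0$, and every cluster point solves \eqref{eq_dual}. Hence $\balpha_\epsilon\to\balpha^*$.
\hfill$\square$

\subsection{Extension to multiple outputs}

With targets $\y_1,\dots,\y_C$, the problems in \cite{TML} are posed separately for each target. Applying Theorem~\ref{thm_primal} to each $\y_l$ proves Theorem~3 of \cite{TML}, again without the invertibility hypothesis. Theorem~4 of \cite{TML} is false by Theorem~\ref{thm_false}. It becomes true if condition (c) is assumed for each target.

\section{Case Studies}

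In this section, we examine three ways in which one might hope to save the explicit dual form: restricting it to nonnegative regressors, restricting it to typical targets, or replacing it by another formula of the same kind. The proofs above do not depend on this section. As a running example we use
\begin{equation}
\X_0=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},
\end{equation}
whose row space consists of the vectors $[u,\,v,\,u+v]^T$.

\subsection{Nonnegative regressors: binary data}

The example in Theorem~\ref{thm_false} has entries of both signs, but the failure is not only a matter of signs. On binary data, the formula never attains a smaller $\ell_k$-norm than the ordinary least norm solution $\X^T(\X\X^T)^{-1}\y$.

\begin{prop}\label{prop_binary}
Let $k>1$, and let $\X$ have full row rank and entries in $\{0,1\}$. Then $\btheta=\X^T(\X\X^T)^{-1}\y$ and $\|\hat\balpha\|_k\geq\|\btheta\|_k$. Moreover, $\hat\balpha=\balpha^*$ if and only if conditions (a)--(c) hold.
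\end{prop}

\begin{proof}
Here $\W=\X^T$, which gives the expression for $\btheta$ and shows that $\PP\btheta=\btheta$. Whenever $\theta_j\neq0$ we have $|(\PP\varphi(\btheta))_j|=|\hat\alpha_j|^{k-1}$. By H\"older's inequality,
\[
\|\btheta\|_k^k=\btheta^T\PP\varphi(\btheta)
\leq\sum_{j}|\theta_j|\,|\hat\alpha_j|^{k-1}
\leq\|\btheta\|_k\,\|\hat\balpha\|_k^{k-1},
\]
so $\|\btheta\|_k\leq\|\hat\balpha\|_k$. If $\hat\balpha=\balpha^*$, the feasible vector $\btheta$ is therefore a minimizer too, and (b) follows by uniqueness. The converse is part of Theorem~\ref{thm_dual}.
\end{proof}

For $\X_0$ and $\y=[3,3]^T$ we get $\btheta=[1,1,2]^T$. Condition (c) reads $2^{k-1}=1+1$, so \eqref{eq_formula} is wrong for every $k\neq2$.

\subsection{Typical targets}

It is known that, for $k\neq2$, the minimizer $\balpha^*$ is in general not linear in $\y$ (see \cite{Dokmanic}), whereas $\btheta$ is. The following local version of this fact shows that the missing assumption is exceptional.

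\begin{prop}\label{prop_rare}
Let $k>1$ with $k\neq2$, and let $\X\X^T$ and $\X\W$ be invertible. Suppose that the columns of $\X$ are not contained in a union of $M$ lines through the origin. Then (a)--(c) fail for an open dense set of targets $\y$.
\end{prop}

\begin{proof}
Condition (c) defines a closed set of targets, so it suffices to show that this set has empty interior. Reorder the columns so that the first $M$ form an invertible matrix $\mathbf B$. By hypothesis, some column $j$ equals $\mathbf B\bc$, where $\bc$ has at least two nonzero entries, say $c_1$ and $c_2$.

For $\bs\in\Real^M$ let $\bu(\bs)=(\mathbf B^{-1}\X)^T\bs$. This vector runs through the row space of $\X$. Its first $M$ entries are $\bs$, and its $j$th entry is $\bc^T\bs$. By Theorem~\ref{thm_dual}, $\psi(\bu(\bs))$ is the minimizer for the target $\X\psi(\bu(\bs))$, and every target arises in this way. The target depends continuously on $\bs$.

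Suppose that (a) holds on a nonempty open set of targets. Then $\psi(\bu(\bs))$ lies in the range of $\W$ for all $\bs$ in a nonempty open set $\Omega$. The first $M$ entries of these vectors fill the open set $\psi(\Omega)$, so the $M$-dimensional range of $\W$ projects bijectively onto the first $M$ coordinates. On that range, the $j$th coordinate is thus a linear function of the first $M$. Hence there are constants $d_i$ with
\[
\psi(\bc^T\bs)=\sum_{i=1}^Md_i\,\psi(s_i),\qquad\bs\in\Omega .
\]
Apply $\partial^2/\partial s_1\partial s_2$ at a point of $\Omega$ where $\bc^T\bs$ and all $s_i$ are nonzero. This gives $c_1c_2\psi''(\bc^T\bs)=0$, which is impossible because $|\psi''(t)|=r|r-1|\,|t|^{r-2}$ and $r\neq1$.
\end{proof}

If such a matrix is also binary, Proposition~\ref{prop_binary} shows that formula \eqref{eq_formula} itself fails for an open dense set of targets.

\subsection{Other explicit formulas}

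For rational data and rational $k$, a finite expression built from rational constants, arithmetic operations, matrix inverses, signs, absolute values and rational powers produces only numbers expressible by radicals over $\mathbb Q$. Formula \eqref{eq_formula} is of this kind. We show that no such expression solves \eqref{eq_dual} in general, following the method that Bajaj \cite{Bajaj} used for the Fermat--Weber problem.

Three standard facts are needed \cite{Cox}:
\begin{itemize}
\item If a monic integer polynomial is a product of distinct irreducible factors modulo a prime, then its Galois group over $\mathbb Q$ contains a permutation whose cycle lengths are the degrees of those factors (Dedekind).
\item A transitive subgroup of $S_5$ that contains a transposition equals $S_5$.
\item No root of an irreducible rational quintic with Galois group $S_5$ is expressible by radicals.
\end{itemize}

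\begin{prop}
For $k=6/5$, $\X=\X_0$ and $\y=[-1,\,2]^T$, the entries of $\balpha^*$ are not all expressible by radicals over $\mathbb Q$.
\end{prop}

\begin{proof}
Here $\psi(t)=t^5$. By \eqref{eq_test}, $\balpha^*=[u^5,v^5,s^5]^T$, where
\[
s=u+v,\qquad u^5+s^5=-1,\qquad v^5+s^5=2 .
\]
We have $s\neq0$, since otherwise $u=-v$ and the last two equations add up to $0=1$. Put $w=-v/s$, so that $u/s=1+w$. The equations imply $2u^5+v^5+3s^5=0$, so $w$ is a root of
\[
q(z)=2(1+z)^5-z^5+3=z^5+10z^4+20z^3+20z^2+10z+5 .
\]
This polynomial is irreducible by Eisenstein's criterion at $5$, so its Galois group is transitive. Furthermore,
\[
q(z)\equiv(z-1)(z-5)(z-9)(z^2+3z+6)\pmod{11}.
\]
The quadratic factor is irreducible, because its discriminant is congruent to $7$, which is not a square modulo $11$. The Galois group therefore contains a transposition and equals $S_5$, so $w$ is not expressible by radicals. Since $w^5=-\alpha_2^*/\alpha_3^*$, the entries $\alpha_2^*$ and $\alpha_3^*$ cannot both be so expressible.
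\end{proof}

\section{Conclusion}

One scalar inequality accounts for optimality in both forms of proximal bridge regression. It proves the primal theorem of \cite{TML} at full strength, with uniqueness and with no condition for invertibility. The dual theorem is false for every $k>1$. Its formula is correct under the assumption made in the original proof, and then coincides with the linear estimate $\btheta$. For $k\neq2$ this assumption fails for typical targets unless the columns of $\X$ lie on only $M$ lines. In general the minimizer is determined by $M$ nonlinear equations, which need not be solvable by radicals.

\begin{thebibliography}{99}

\bibitem{TML} K.-A. Toh, G. Molteni, Z. Lin, Deterministic bridge regression for compressive classification, arXiv:2203.09721 (2022).

\bibitem{Frank} I. E. Frank, J. H. Friedman, A statistical view of some chemometrics regression tools, Technometrics 35 (1993) 109--135.

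\bibitem{Fu} W. J. Fu, Penalized regressions: the bridge versus the lasso, Journal of Computational and Graphical Statistics 7 (1998) 397--416.

\bibitem{Fan} J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, Journal of the American Statistical Association 96 (2001) 1348--1360.

\bibitem{Gorodnitsky} I. F. Gorodnitsky, B. D. Rao, Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm, IEEE Transactions on Signal Processing 45 (1997) 600--616.

\bibitem{Rao} B. D. Rao, K. Kreutz-Delgado, An affine scaling methodology for best basis selection, IEEE Transactions on Signal Processing 47 (1999) 187--200.

\bibitem{TSL} K.-A. Toh, L. Sun, Z. Lin, Deterministic stretchy regression, arXiv:1806.03404 (2018).

\bibitem{Boyd} S. Boyd, L. Vandenberghe, Convex Optimization, Cambridge University Press, 2004.

\bibitem{Dokmanic} I. Dokmani\'c, R. Gribonval, Beyond Moore--Penrose, Part I: generalized inverses that minimize matrix norms, arXiv:1706.08349 (2017).

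\bibitem{Bajaj} C. Bajaj, The algebraic degree of geometric optimization problems, Discrete \& Computational Geometry 3 (1988) 177--191.

\bibitem{Cox} D. A. Cox, Galois Theory, 2nd edition, Wiley, 2012.

\end{thebibliography}

\end{document}
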